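# Tilted Thresholding: Minimax Contextual Sparsity for Arbitrary Down Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual sparsity accelerates a gated expert by loading only a few channels per token. Keeping the largest inputs of the down projection is regarded as the ideal rule, and selecting by the up projection, as in FloE, as a cheaper substitute. The guarantees behind this view assume that the down projection is independent noise or has orthogonal rows. We determine the smallest error that a sparsifier can guarantee for all down projections at once. For random gate and up projections of width $m$ in dimension $d$, with $d^k\ll m\ll d^{k+1}/\ln d$, an asymptotically optimal sparsifier thresholds each activation after adding a polynomial of degree at most $k$. These rules interpolate between magnitude pruning and importance sampling. For $k=1$ and high sparsity, the accepted ranking reverses. When every mask gets its best coefficients and the budget suffices for vanishing relative error, FloE's mask is asymptotically optimal among all sparsifiers, and the "ideal" mask has twice its loss.

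## 1. Introduction

Offloaded Mixture-of-Experts inference is limited by the transfer of expert weights to the GPU. FloE (Zhou et al., 2025) reduces this transfer by dropping most channels of each SwiGLU expert. Its authors compare three ways to choose the channels: by the gate activation, by the up activation, or by their product, which is the input of the down projection. Under distributional assumptions, they prove that the errors satisfy
$$\mathcal L_{\rm down}\le \mathcal L_{\rm up}<\mathcal L_{\rm gate}.$$
They adopt the up rule because the product is expensive to obtain.

However, their theorem takes the down projection to be an independent Gaussian matrix, so the errors of different channels are uncorrelated at the output. Training correlates the down projection with the other weights, and many small errors can then add up in one direction. This raises a question:

*Which channels should be kept, and with which coefficients, if the guarantee must hold for every down projection?*

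In this paper, we answer it with **tilted thresholding**, which adds a low-degree polynomial to each activation before thresholding. In wide experts, this deterministic rule matches a lower bound that holds for every sparsifier, including randomized ones that choose all channels jointly (Section 3.2).

We then compare the three masks. At high sparsity, a mask is worth the energy of the up activations that it retains, and the ranking becomes up, down, gate. We also find the exact high-sparsity constant for every degree $k$ (Section 3.3).

Finally, we treat widths proportional to the dimension (Section 4). There the tilt is one scalar added to the gate. At the aspect ratio of Mixtral-8×7B, the resulting rule is within a factor $3.07$ of every sparsifier.

## 2. Related Work

**Activation Sparsity.** CATS (Lee et al., 2024) thresholds the gate, while FloE and M-COUNTDOWN (Cheon & Kang, 2025) threshold the up activation. TEAL (Liu et al., 2025) thresholds the inputs of each projection, and Prox (Liu et al., 2026) approximates the product mask with quantized proxies. The error analyses of TEAL and FloE use independent Gaussian weights. WINA (Chen et al., 2025) proves that norm-weighted magnitude selection is optimal when the channels write to orthogonal directions, which is impossible for a down projection with $m>d$. FLAP (An et al., 2024) and Xu (2026) correct the mean of the pruning error. We show that higher moments also matter, and identify which ones.

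**Unbiased Sparsification.** Importance sampling has the least variance among unbiased sparsifiers (Wangni et al., 2018). Matching finitely many moments is the idea of calibration in survey sampling (Deville & Särndal, 1992). Here the moment conditions are consequences of the minimax problem. The advantage of hard thresholding over uniform sampling, measured by the quantity $\kappa$ below, appears in spectral clustering (Liao et al., 2021).

**Wide Random Features.** Ghorbani et al. (2021) showed that the approximation error of random features changes in steps at widths $d^k$. We use the same split into low and high harmonics. Our concentration lemma is a variant of theirs that is uniform over all square-integrable functions of two projections.

## 3. Tilted Thresholding

### 3.1 Experts with an Arbitrary Down Projection

The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, which models a normalized hidden state. Each of the $m$ channels has an independent, uniformly random orthonormal pair $(a_i,b_i)$ of gate and up weights. Put
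$$g_i=\langle a_i,x\rangle,\qquad u_i=\langle b_i,x\rangle,\qquad h_i=\sigma(g_i)u_i,\qquad \sigma(g)=\mathrm{SiLU}(sg+\mu),$$
where $s>0$ and $\mu\in\mathbb R$. The expert outputs $hW$, where $W\in\mathbb R^{m\times d}$ is the down projection. Let $G,U$ be independent standard Gaussians. We assume that $\bar\sigma=\mathbb E\sigma(G)\ne0$, as holds for example when $\mu=0$.

A *sparsifier of density $\eta$* is a possibly randomized map $x\mapsto\hat h\in\mathbb R^m$ with $\mathbb E\|\hat h\|_0\le\eta m$. It may use all gate and up weights and unlimited computation, but it does not read $W$. With the row vector $e=\hat h-h$, its loss is
$$\mathcal L(\hat h)=\sup_{W\ne0}\frac{\mathbb E\|eW\|^2}{\|W\|_F^2}=\big\|\mathbb E\,e^\top e\big\|_{\rm op}.$$
The weights are held fixed in these expectations. An independent Gaussian $W$ measures the average eigenvalue of $\mathbb Ee^\top e$, whereas $\mathcal L$ is the largest eigenvalue. We write $\mathcal L^*$ for the infimum over all sparsifiers of density $\eta$, and $\mathtt S_t(y)=y\mathbf 1\{|y|\ge t\}$.

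### 3.2 Optimal Sparsification

**Question 1.** *Does a sparsifier have to be unbiased to work for every down projection?*

**Observation 1.** *Its error only has to be nearly uncorrelated with polynomials of low degree.*

If $p$ has degree $k$, the vector $(p(g_i,u_i))_i$ stays in a subspace of dimension $O(d^k)$. When $m\gg d^k$, error in this subspace produces a large eigenvalue. Error of higher degree spreads evenly over all $m$ directions.

This suggests a problem about one channel. Let $\mathcal P_k$ be the bivariate polynomials of degree at most $k$, and write $h=\sigma(G)U$. Define
$$V_k(\eta)=\inf\Big\{\mathbb E(Y-h)^2:\ \mathbb P(Y\ne0)\le\eta,\ \ \mathbb E[(Y-h)\,p(G,U)]=0\ \text{ for all }p\in\mathcal P_k\Big\},$$
where $Y$ is any random variable jointly distributed with $(G,U)$.

**Theorem 3.1 (informal).** *If $d^k\ll m\ll d^{k+1}/\ln d$, then $\mathcal L^*\to V_k(\eta)$. The limit is attained by*
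$$\hat h_i=\mathtt S_t\big(h_i+p(g_i,u_i)\big)\quad\text{for some }p\in\mathcal P_k.$$
*The value $V_0$ is the error of magnitude pruning, and $V_k$ increases to the variance of importance sampling.*

### 3.3 Channel Selection

The up, down and gate masks threshold $|u_i|$, $|h_i|$ and $|\sigma(g_i)|$, respectively, each at density $\eta$. Let $\mathcal L^*_{\rm up},\mathcal L^*_{\rm down},\mathcal L^*_{\rm gate}$ be the best losses of sparsifiers supported on these masks.

**Question 2.** *Is the down mask still the best of the three?*

**Observation 2.** *At high sparsity, the loss of a mask $M$ is governed by $\kappa_M=\mathbb E[u^2M]$.*

The linear part of each activation is $\bar\sigma u_i$, and the retained channels must reproduce it on behalf of the dropped ones. The down mask favors channels where $g$ and $u$ are both large. Such a channel typically has half the $u^2$ of one chosen for $u$ alone.

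**Theorem 3.2 (informal).** *Let $d\ll m\ll d^2/\ln d$, $\eta\to0$ and $\eta m\ln(1/\eta)\gg d$. Then*
$$\mathcal L^*\sim\mathcal L^*_{\rm up}\sim\frac{\bar\sigma^2}{2\eta\ln(1/\eta)},\qquad \frac{\mathcal L^*_{\rm down}}{\mathcal L^*}\to2,\qquad\frac{\mathcal L^*_{\rm gate}}{\mathcal L^*}\to\infty .$$

**Theorem 3.3 (informal).** *For $k\ge1$, let $k_o$ be the largest odd integer not exceeding $k$. As $\eta\to0$,*
$$V_k(\eta)\sim \frac{k_o^2\,\bar\sigma^2}{2\eta\ln(1/\eta)}.$$

**Analysis:** Both standard approaches can lose unbounded factors. By Lemma A.6, pruning without a tilt has loss at least $(m/d)(\mathbb E[hu(1-M)])^2$. Importance sampling has loss asymptotic to $(\mathbb E|h|)^2/\eta$, which exceeds $V_k$ by a factor of order $\ln(1/\eta)$ for each $k\ge1$.

**Implementation:** On FloE's mask, the tilt changes the forward pass to
$$\big((\sigma(g)+\beta)\odot\mathtt S_t(u)\big)W$$
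for one scalar $\beta$. The same weights are transferred as before.

## 4. Evaluation

This evaluation is analytical; we report no experiments.

**Setup.** Let $m/d\to\alpha$ and put $\theta=\alpha+2\sqrt\alpha$. Mixtral-8×7B has $\alpha=3.5$. Define $z$ by $\mathbb P(|U|\ge z)=\eta$, and let $\phi$ be the Gaussian density. The up mask retains the energy $\kappa=\eta+2z\phi(z)$.

**Baseline.** By Theorem A.4, FloE's rule has limiting loss
$$(1-\kappa)\,\mathbb E\sigma^2+\theta(1-\kappa)^2\bar\sigma^2 .$$
An independent Gaussian down projection sees only the first term.

**Analysis.** The shift $\beta=\bar\sigma(1-\kappa)/(\kappa+1/\theta)$ divides the second term by $1+\theta\kappa$. At $\alpha=3.5$ and 90% sparsity, the losses are as follows.

| Rule | Limiting loss |
|---|---|
| Up mask, $\beta=0$ | $0.56\,\mathbb E\sigma^2+2.28\,\bar\sigma^2$ |
| Up mask, $\beta=0.97\,\bar\sigma$ | $0.56\,\mathbb E\sigma^2+0.54\,\bar\sigma^2$ |

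The reversal also occurs at finite $\alpha$. For gates of small variance, the shifted up mask beats the shifted down mask when $2\kappa<1-1/\theta$, and loses when $2\kappa>1-1/\theta$. The crossover is at 90.3% sparsity for $\alpha=3.5$, and tends to 87.6% as $\alpha$ grows.

**Limitations.** These are worst-case guarantees for random gate and up weights. They do not contradict FloE's measurements, where unshifted down pruning performs best. At proportional width, and when $\eta m\ln(1/\eta)\asymp d$, we determine $\mathcal L^*$ only up to explicit constant factors. We also exclude extra precomputed rows, such as a dense $d\times d$ linear correction. Theorem 3.2 covers budgets $\eta m=o(d)$, for which that correction would cost more than all the retained channels.

## 5. Conclusion

We determined the minimax error of contextual sparsification in wide gated experts and showed that tilted thresholding attains it. The optimality of magnitude pruning depends on the assumption made about the down projection. Without that assumption, FloE's inexpensive mask is asymptotically optimal in the regime of Theorem 3.2.

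## A. Theoretical Analysis

### A.1 Preliminary

Limits involving the weights hold in probability as $d\to\infty$. Let $\gamma$ be the law of $(G,U)$ and $\nu_d$ the law of $(g_i,u_i)$. For $d\ge5$,
$$\frac{d\nu_d}{d\gamma}(\xi)=\frac{d-2}{d}\Big(1-\frac{|\xi|^2}{d}\Big)_+^{(d-4)/2}\exp\frac{|\xi|^2}{2}\le \exp(2). \tag{1}$$
This ratio tends to $1$ uniformly on $|\xi|^2\le10\ln d$. Norms of functions are $L^2$ norms, and unmarked matrix norms are operator norms. We use three standard facts.

**(F1)** Let $B$ have rows $b_i$. If $m\le d^2$ and $m/d\to\alpha\in(0,\infty]$, then $\|B\|\sim1+\sqrt{m/d}$. This follows from the norm of a Gaussian matrix (Geman, 1980; Vershynin, 2012), whose row norms are uniformly $(1+o(1))\sqrt d$.

**(F2)** For independent positive semidefinite $n\times n$ matrices $X_i$ and an absolute constant $C$ (Tropp, 2016),
$$\Big(\mathbb E\Big\|\sum X_i\Big\|\Big)^{1/2}\le\Big\|\sum\mathbb EX_i\Big\|^{1/2}+C\big(\ln(2n)\,\mathbb E\max_i\|X_i\|\big)^{1/2}.$$

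**(F3)** A polynomial $q$ of degree at most $n$ satisfies Bernstein's inequality $|q'(0)|\le n\max_{[-1,1]}|q|$.

Importance sampling keeps $h$ with probability $\pi=\min(1,|h|/t_\infty)$ and then outputs $h/\pi$, where $t_\infty$ is chosen so that $\mathbb E\pi=\eta$. Its mean squared error is $V_\infty=\mathbb E[|h|(t_\infty-|h|)_+]$.

### A.2 Main Theorems

We now give the formal statements.

**Theorem A.1.** *Fix $\eta\in(0,1)$ and $k\ge0$.*

*(a) If $m/d^k\to\infty$, then $\liminf\mathcal L^*\ge V_k(\eta)$, for every choice of the orthonormal pairs.*

*(b) Suppose $m\ln d/d^{k+1}\to0$. There are $p\in\mathcal P_k$ and $t>0$, depending on $d$ but not on the weights, such that $\hat h_i=\mathtt S_t(h_i+p(g_i,u_i))$ has density $\eta$ and $\mathcal L(\hat h)\to V_k(\eta)$.*

*(c) $V_0$ is attained with $p=0$. Moreover, $V_k<V_\infty$ for every $k$, and $V_k\uparrow V_\infty$.*

**Theorem A.2.** *Suppose $m/d\to\infty$, $m\ln d/d^2\to0$, $\eta\to0$ and $\eta m\ge1$. Put*
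$$r_{\rm up}=\frac{2\eta m\ln(1/\eta)}d,\qquad r_{\rm down}=\frac{r_{\rm up}}2,\qquad r_{\rm gate}=\frac{\eta m}d .$$
*For each of the three masks,*
$$\frac{1-o(1)}{(1+\sqrt{r_\bullet})^2}\le\frac{\mathcal L^*_\bullet}{\bar\sigma^2m/d}\le\frac{1+o(1)}{1+r_\bullet}.$$
*The bounds for the up mask also hold for $\mathcal L^*$. Hence $\mathcal L^*_{\rm up}\le(2+o(1))\mathcal L^*$, and the limits of Theorem 3.2 hold whenever $r_{\rm up}\to\infty$.*

**Theorem A.3.** *For fixed $k\ge1$, $\ \lim_{\eta\to0}2\eta\ln(1/\eta)V_k(\eta)=k_o^2\bar\sigma^2$.*

**Theorem A.4.** *Fix $\eta\in(0,1)$, let $m/d\to\alpha\in(0,\infty)$, and take $\theta,z,\kappa$ as in Section 4.*

*(a) If $y\in L^2(\gamma)$ is odd in $u$, the loss of $\hat h_i=y(g_i,u_i)$ tends to*
$$J(y)=\mathbb E(y-h)^2+\theta\big(\mathbb E[(y-h)U]\big)^2.$$
*Let $M$ be a mask that is even in $u$, and put $c_M=\mathbb E[hU(1-M)]$. Among rules supported on $M$, the minimizer is $(\sigma(g)+\beta)uM$ with $\beta=c_M/(\kappa_M+1/\theta)$. Its value is*
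$$J_M=\mathbb E[h^2(1-M)]+\frac{c_M^2}{\kappa_M+1/\theta}.$$

*(b) The minimum $J^*$ of $J$ at Gaussian density $\eta$ is attained by some $\mathtt S_t((\sigma(g)+\beta)u)$, and $J^*\le(2+2/\sqrt\alpha)\liminf\mathcal L^*$.*

*(c) If $\mathrm{SiLU}(\mu)\,\mathrm{SiLU}'(\mu)\ne0$, then as $s\to0$ we have $\operatorname{Var}\sigma(G)\asymp s^2$ and*
$$J_{\rm down}-J_{\rm up}=2z^3\phi(z)\operatorname{Var}\sigma(G)\Big[\Big(\frac{1-\kappa}{\kappa+1/\theta}\Big)^2-1\Big]+O(s^3).$$

**Remark A.5.** By (3) below, the normalization $\bar\sigma^2m/d$ in Theorem A.2 is asymptotically the loss of dropping the whole expert. The lower bound needs only two kinds of down projection. A random sign matrix controls $\mathbb E\|e\|^2$, and $W=B$ controls $\langle e,u\rangle=\langle eB,x\rangle$. The second arises naturally: since $\mathbb Eh^\top x$ is a multiple of $B$, so is the first gradient step from $W=0$ toward the target $x$. Both kinds have equal row norms, so knowing the row norms does not help.

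The proofs use the lemmas of Section A.3 and the dual function
$$D_\nu(p,\tau)=\mathbb E_\nu\big[\min\{(h+p)^2,\tau\}-p^2\big]-\tau\eta,\qquad\tau\ge0.$$
Completing the square shows that every real $y$ satisfies
$$(y-h)^2-2p(y-h)+\tau\mathbf 1\{y\ne0\}\ge\min\{(h+p)^2,\tau\}-p^2. \tag{2}$$
If $(h+p)^2\ne\tau$, equality holds exactly at $y=\mathtt S_{\sqrt\tau}(h+p)$.

*Proof of Theorem A.1.* (a) Let $(p,\tau)$ maximize $D_\gamma$, as in Lemma A.7, and consider a sparsifier with loss $\lambda<\infty$. Average (2) over channels and inputs. Since $\mathbb E\|e\|^2\le m\lambda$, Lemma A.6 gives
$$\lambda+2\|p\|_{\nu_d}\sqrt{\lambda N/m}\ge D_{\nu_d}(p,\tau),\qquad N=\tbinom{d+k}k .$$
The right side tends to $V_k$, and $N/m\to0$.

(b) Take the rule of Lemma A.7 for $\nu_d$. Its error is orthogonal to $\mathcal P_k$, and its squared norm tends to $V_k$. Apply Lemma A.9.

(c) The unconstrained minimizer $\mathtt S_t(h)$ is odd in $u$, so it is feasible for $V_0$. The values $V_k$ are nondecreasing. Importance sampling is feasible for every $k$ and is not deterministic, so the uniqueness in Lemma A.7 gives $V_k<V_\infty$.

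Now put $t=t_\infty$ and $q=\operatorname{sign}(h)(t-|h|)_+$. Then $|h+q|\ge t$ almost surely, and $1-\eta=\mathbb E|q|/t$. Therefore
$$D_\gamma(q,t^2)=t\,\mathbb E|q|-\mathbb Eq^2=V_\infty.$$
The map $D_\gamma(\cdot,t^2)$ is continuous on $L^2(\gamma)$, where polynomials are dense. Hence $\sup_kV_k\ge V_\infty$. ∎

For the next proofs, consider a channel error $e(g,u)$ that is odd in $u$, and let $\ell=\mathbb E_{\nu_d}[eu]$. Then $f=e-\ell u$ is orthogonal to $\mathcal P_1$. If $m\ln d/d^2\to0$, Lemma A.9 shows that the error vector satisfies
$$\mathbb Ee^\top e=\ell^2BB^\top+\|f\|^2\,\Gamma,\qquad\|\Gamma-I\|\to0. \tag{3}$$
The cross terms vanish because each $f(g_i,u_i)$ is orthogonal to all linear functions of $x$.

*Proof of Theorem A.2.* Single-channel expectations here are under $\nu_d$, so $\mathbb E[hu]\to\bar\sigma$. Consider a sparsifier with loss $\lambda$ supported on a mask $(M_i)$, and put $\kappa_M=m^{-1}\sum_i\mathbb E[u_i^2M_i]$. By Cauchy–Schwarz and Lemma A.6,
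$$|\mathbb E[hu]|\le\frac{|\mathbb E\langle\hat h,u\rangle|+|\mathbb E\langle e,u\rangle|}m\le(\sqrt\lambda+\|h\|)\sqrt{\kappa_M}+\sqrt{\lambda d/m}.$$
Lemma A.10 gives $\kappa_\bullet\to0$ and $\kappa_\bullet m/d\sim r_\bullet$, which proves the three lower bounds.

For an arbitrary sparsifier, take $M_i=\mathbf 1\{\hat h_i\ne0\}$. If $t$ is the up threshold, then $u_i^2M_i\le t^2M_i+(u_i^2-t^2)_+$. Thus $\kappa_M\le\kappa_{\rm up}$, which proves the lower bound for $\mathcal L^*$.

For the upper bounds, use $\hat h=(h+\beta u)M$ with
$$c=\mathbb E[hu(1-M)],\qquad\beta=\frac c{\kappa_M+d/m}.$$
Here $c\to\bar\sigma$, because $|\mathbb E[huM]|\le\|h\|\sqrt{\kappa_M}$. The error is odd in $u$, with $\ell=-\beta d/m$ and $\|f\|^2\le\beta^2\kappa_M+\|h\|^2$. By (3) and (F1), the loss is at most
$$(1+o(1))\Big(\frac{c^2}{\kappa_M+d/m}+\|h\|^2\Big).$$
The first term diverges and the second is bounded, which gives the upper bounds. The final assertions follow from $(1+\sqrt r)^2\le2(1+r)$ and $r_{\rm gate}=o(r_{\rm up})$. ∎

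*Proof of Theorem A.3.* Put $\zeta=\sqrt{2\ln(1/\eta)}$. Since $\eta\zeta^2\to0$ and $\|h\|$ is fixed, it suffices to estimate the smallest $\mathbb EY^2$ over feasible $Y$.

**Lower bound.** Let $p=T_{k_o}(U/\zeta)$, where $T_{k_o}$ is the Chebyshev polynomial. It is odd and $|T'_{k_o}(0)|=k_o$. Feasibility therefore gives
$$|\mathbb E[Yp]|=|\bar\sigma\,\mathbb E[Up]|=(1+o(1))\,k_o|\bar\sigma|/\zeta .$$
Since $|p|\le1$ when $|U|\le\zeta$,
$$\mathbb E[p^2;Y\ne0]\le\eta+\mathbb E[p^2;|U|>\zeta]=\eta+O(\eta/\zeta).$$
Cauchy–Schwarz yields $\mathbb EY^2\ge(1-o(1))k_o^2\bar\sigma^2/(\eta\zeta^2)$.

**Upper bound.** For $p\in\mathcal P_k$, apply (F3) to the odd part of $p(0,\cdot)$. This bounds $|\partial_up(0,0)|$ by $k_o$ times the maximum of $|p|$ on the unit disc. By finite-dimensional convex separation, there are finitely many distinct points $\xi_i$ in the disc and weights $w_i$ such that
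$$\partial_up(0,0)=\sum_iw_ip(\xi_i)\quad(p\in\mathcal P_k),\qquad\sum_i|w_i|\le k_o .$$
Add points of weight zero until the evaluations span the dual of $\mathcal P_k$. Fix $\delta\in(0,1)$. Choose $\pi_i>0$ with $\sum\pi_i=1$ and $\pi_i\ge(1-\delta)|w_i|/k_o$.

Let $\rho=(1-\delta)\zeta$. For small $\eta$, the discs of radius one around the points $\rho\xi_i$ are disjoint. Each has Gaussian mass at least $\frac12\exp(-(\rho+1)^2/2)\ge\eta$, so it contains a set $A_i$ of mass $\eta\pi_i$. As $\eta\to0$,
$$\Lambda_i(p):=\mathbb E[p(G/\rho,U/\rho)\mid A_i]\to p(\xi_i),$$
$$\Lambda(p):=\rho\,\mathbb E[h\,p(G/\rho,U/\rho)]\to\bar\sigma\,\partial_up(0,0).$$
The second limit uses $\mathbb Eh=\mathbb E[hG]=0$. The limiting evaluations span the dual space, so there are $w_i'\to\bar\sigma w_i$ with $\sum w_i'\Lambda_i=\Lambda$ exactly.

Set $Y=w_i'/(\rho\eta\pi_i)$ on $A_i$ and $Y=0$ elsewhere. Then $Y$ is feasible, and
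$$\eta\zeta^2\,\mathbb EY^2=\frac1{(1-\delta)^2}\sum_i\frac{w_i'^2}{\pi_i}\le\frac{k_o^2\bar\sigma^2}{(1-\delta)^3}+o(1).$$
Let $\delta\to0$. ∎

*Proof of Theorem A.4.* (a) The limit follows from (1), (3) and (F1), since $\|B\|^2\to1+\theta$. Off the mask, the error equals $-h$. On the mask, any component of the error orthogonal to $uM$ only increases $J$. It remains to minimize $\beta^2\kappa_M+\theta(\beta\kappa_M-c_M)^2$, which gives the stated formulas.

(b) The argument of Lemma A.7 applies unchanged to $D_\gamma(\beta u,\tau)-\beta^2/\theta$. At a maximizer, $y=\mathtt S_{\sqrt\tau}(h+\beta u)$ has density $\eta$ and satisfies $\mathbb E[(y-h)U]=-\beta/\theta$. Combine (2) with $\theta\ell^2\ge-2\beta\ell-\beta^2/\theta$. Every rule of density at most $\eta$ then has $J\ge D_\gamma(\beta u,\tau)-\beta^2/\theta$, and $y$ attains equality.

For a sparsifier of loss $\lambda$, averaging (2) and using Lemma A.6 gives
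$$D_{\nu_d}(\beta u,\tau)\le\lambda+2|\beta|\sqrt{\lambda d/m}\le\lambda(1+\theta d/m)+\beta^2/\theta .$$
Finally, $1+\theta/\alpha=2+2/\sqrt\alpha$.

(c) Rescale so that $\sigma(G)=1+X$ with $\mathbb EX=0$. Since SiLU is Lipschitz and $\mathrm{SiLU}'(\mu)\ne0$, we have $v:=\mathbb EX^2\asymp s^2$ and $\mathbb E|X|^n=O(s^n)$ for each $n$.

Given $X$, the down mask keeps a channel with probability $\pi=\mathbb P(|U|\ge t/|1+X|\mid X)$. This function of $(t,X)$ is smooth, with bounded derivatives for $t$ near $z$. The condition $\mathbb E\pi=\eta$ gives $t=z+O(s^2)$, and hence
$$\pi-\eta=2z\phi(z)X+O(s^2+X^2).$$

Let $K(\pi)$ be the energy retained by the up mask of density $\pi$. It is bounded, and smooth near $\eta$, with $K(\eta)=\kappa$, $K'(\eta)=z^2$ and $K''(\eta)=-z/\phi(z)$. Put $\Delta=2z^3\phi(z)v$. Up to $O(s^3)$, Taylor expansion gives
$$\mathbb EK(\pi)=\kappa-\Delta,\qquad\mathbb E[XK(\pi)]=\Delta,\qquad\mathbb E[X^2K(\pi)]=\kappa v.$$
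To the same accuracy, the down mask has
$$\kappa_M=\kappa-\Delta,\qquad c_M=1-\kappa,\qquad\mathbb E[h^2(1-M)]=(1+v)(1-\kappa)-\Delta.$$
The up mask has these values with $\Delta=0$. Substitute both into $J_M$. ∎

### A.3 Technical Proof

**Lemma A.6.** *If a sparsifier has loss $\lambda$ and $p\in\mathcal P_k$, then*
$$\Big|\frac1m\sum_i\mathbb E[e_i\,p(g_i,u_i)]\Big|\le\|p\|_{\nu_d}\sqrt{\lambda N/m},\qquad N=\tbinom{d+k}k.$$
*For $p=u$, one may take $N=d$.*

*Proof.* Expand the vector $(p(g_i,u_i))_i$ in monomials of $x$. It lies in the span of at most $N$ fixed coefficient vectors. If $\Pi$ projects onto this span, then $\mathbb E\|e\Pi\|^2\le N\lambda$. Apply Cauchy–Schwarz. ∎

**Lemma A.7.** *For $\nu\in\{\gamma,\nu_d\}$, the function $D_\nu$ has a maximizer $(p,\tau)$ on $\mathcal P_k\times[0,\infty)$, with $\tau>0$. The rule $\mathtt S_{\sqrt\tau}(h+p)$ has density $\eta$ and is the unique solution of the problem defining $V_k$ under $\nu$. Its value is $\max D_\nu$, and $\max D_{\nu_d}\to V_k$.*

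*Proof.* Bounding the minimum by each of its arguments gives
$$D_\nu\le(1-\eta)\tau-\|p\|^2,\qquad D_\nu\le\|h\|^2+2\|h\|\|p\|-\eta\tau.$$
Therefore
$$(1+\eta)D_\nu\le\|h\|^2+2\|h\|\|p\|-\eta\|p\|^2-\eta^2\tau, \tag{4}$$
so a maximizer exists. It has $\tau>0$, because $D_\nu(p,0)\le0$ while $D_\nu(0,\tau)/\tau\to1-\eta$ as $\tau\downarrow0$.

The function $h+p$ is real analytic and nonconstant, so its level sets are null. We may therefore differentiate under the expectation. The first-order conditions are
$$\mathbb P\big((h+p)^2>\tau\big)=\eta,\qquad p-(h+p)\mathbf 1\{(h+p)^2<\tau\}\perp\mathcal P_k .$$
The last function equals $\mathtt S_{\sqrt\tau}(h+p)-h$, so the rule is feasible. Integrating (2) proves its optimality, its value and its uniqueness.

By (1), $D_{\nu_d}\to D_\gamma$ uniformly on compact sets. By (4), the maximizers stay bounded. Hence the maxima converge. ∎

The next lemma is a variance form of the spherical inequalities of Carlen et al. (2004) and Barthe et al. (2006). We include a short proof.

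**Lemma A.8.** *Let $P_r$ be orthogonal projections in $\mathbb R^d$, and let $\psi_r$ be a square-integrable, mean-zero function of $P_rx$. Then*
$$\Big\|\sum\psi_r\Big\|^2\le2\Big\|\sum P_r\Big\|\sum\|\psi_r\|^2.$$

*Proof.* Projection onto the spherical harmonics $\mathcal H_l$ preserves invariance under rotations of $\ker P_r$. We may thus assume that every $\psi_r$ has this invariance and lies in one $\mathcal H_l$ with $l\ge1$.

For $\psi\in\mathcal H_l$, the matrix $Z(\psi)=(x_a\partial_b\psi-x_b\partial_a\psi)_{a,b}$ satisfies $\mathbb E\|Z(\psi)\|_F^2=2l(l+d-2)\|\psi\|^2$. Put $Z_r=Z(\psi_r)$ and $Z=\sum Z_r$. Invariance gives $P_r^\perp Z_rP_r^\perp=0$, so
$$\|Z\|_F^2=\sum_r\langle Z-P_r^\perp ZP_r^\perp,\,Z_r\rangle.$$
Moreover,
$$\sum_r\|Z-P_r^\perp ZP_r^\perp\|_F^2\le\sum_r\big(\|P_rZ\|_F^2+\|ZP_r\|_F^2\big)\le2\Big\|\sum P_r\Big\|\,\|Z\|_F^2.$$
Cauchy–Schwarz gives $\|Z\|_F^2\le2\|\sum P_r\|\sum\|Z_r\|_F^2$. Take expectations. ∎

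**Lemma A.9.** *Let $f\in L^2(\nu_d)$ have norm one and be orthogonal to $\mathcal P_k$. Put $f_i=f(g_i,u_i)$ and $\Gamma_{ij}=\mathbb E_x[f_if_j]$. Each $f_i$ is orthogonal to all polynomials of degree at most $k$ in $x$. If $m\ln d/d^{k+1}\to0$, then $\mathbb E\|\Gamma-I\|\to0$, uniformly in $f$.*

*Proof.* **Harmonics.** Given $(g_i,u_i)$, the remaining part of $x$ is uniform on a sphere of squared radius $d-g_i^2-u_i^2$, and its odd moments vanish. The conditional expectation of a polynomial of degree at most $k$ therefore lies in $\mathcal P_k$. This proves the first claim.

Average over the weights to form $\Sigma=\mathbb E[f_i\otimes f_i]$. This operator commutes with $O(d)$, has trace one, and vanishes on $\mathcal H_l$ for $l\le k$. By Schur's lemma it is scalar on each $\mathcal H_l$. Since $\dim\mathcal H_l$ increases with $l$,
$$\varepsilon:=m\|\Sigma\|\le m/\dim\mathcal H_{k+1}=O(m/d^{k+1}).$$

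**Entries.** Let $F_i$ be the $d\times2$ matrix $(a_i,b_i)$. Fix $i\ne j$, and put $\omega=\|F_i^\top F_j\|$ and $L=\lfloor(d-2)/2\rfloor$. Apply $L$ orthogonal maps fixing $F_i$ to $F_j$, chosen so that the components of the copies perpendicular to $F_i$ are mutually orthogonal.

The Gram matrix of these copies has identity diagonal blocks and off-diagonal blocks of norm $\omega^2$. Their projections thus satisfy $\|\sum P_r\|\le1+L\omega^2$. Each corresponding copy of $f_j$ has inner product $\Gamma_{ij}$ with $f_i$. Lemma A.8 gives $L^2\Gamma_{ij}^2\le2L(1+L\omega^2)$, that is,
$$\Gamma_{ij}^2\le2\omega^2+2/L.$$
Independent uniform unit vectors satisfy $\mathbb P(|\langle a,b\rangle|>y)\le2\exp(-dy^2/2)$. So for $\delta=C_k\ln d/d$ with $C_k$ large enough, all off-diagonal entries satisfy $\Gamma_{ij}^2\le\delta$, except with probability $1/(md)$.

**Rows.** Given channel $i$, the variables $\min(\Gamma_{ij}^2/\delta,1)$ for $j\ne i$ are independent, lie in $[0,1]$, and have total mean at most $\varepsilon/\delta$. The exponential of their sum has mean at most $\exp(2\varepsilon/\delta)$. Summing over $i$ and using Jensen's inequality gives
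$$R:=\mathbb E\max_i\sum_{j\ne i}\Gamma_{ij}^2\le2\varepsilon+\delta\ln m+1/d .$$

**Decoupling.** We follow the decoupling method of Vershynin (2012). For a uniformly random $T\subseteq[m]$, the matrix $\Gamma-I$ is four times the average of its zero-padded blocks $\Gamma_{T,T^c}$. Fix $T$ and condition on the channels in $T^c$. The rows $v_i$ of the block are then independent, and
$$\Big\|\sum_{i\in T}\mathbb E\,v_i^\top v_i\Big\|\le\varepsilon\,\|\Gamma_{T^c,T^c}\|.$$
Put $y=\mathbb E\|\Gamma-I\|\le m$. By (F2) and Jensen's inequality,
$$y\le4\sqrt{\varepsilon(1+y)}+4C\sqrt{R\ln(2m)} .$$
Both $\varepsilon$ and $R\ln(2m)$ tend to zero uniformly in $f$, and hence so does $y$. ∎

**Lemma A.10.** *If $\eta\to0$ and $\eta\ge d^{-2}$, then under $\nu_d$,*
$$\kappa_{\rm up}\sim2\eta\ln(1/\eta),\qquad\kappa_{\rm down}\sim\eta\ln(1/\eta),\qquad\kappa_{\rm gate}\sim\eta .$$

*Proof.* Outside the disc $|\xi|^2\le10\ln d$, the integral of $1+|\xi|^2$ under either measure is $O(d^{-5}\ln d)=o(\eta)$. Inside it, the ratio (1) tends uniformly to one. It therefore suffices to work under $\gamma$. The gate claim follows from independence. The up claim follows from $\kappa=\eta+2z\phi(z)$ and Mills' ratio.

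For the down mask $M=\{|h|\ge t\}$, put $n=t/s\to\infty$ and $Q=G^2+U^2$. There is a constant $C$ with $|\sigma(g)/s-g_+|\le C$. Hence $M$ contains the event $\{G\ge\sqrt n+C,\ U\ge\sqrt n\}$, which has probability $\exp(-n+o(n))$.

On $M$ we have $G_+|U|\ge n-C|U|$, so
$$Q\ge2n-2C\sqrt Q+(G_+-|U|)^2. \tag{5}$$
In particular, $Q\ge2n-O(\sqrt n)$ on $M$. Since $\mathbb P(Q>y)=\exp(-y/2)$, the two bounds give $\ln(1/\eta)\sim n$.

For fixed $\delta\in(0,1)$, we have $\mathbb E[1+Q;\,Q>(2+\delta)n]=o(\eta)$. On the rest of $M$, inequality (5) gives $(G_+-|U|)^2\le\delta n+O(\sqrt n)$, while $n-O(\sqrt n)\le G_+|U|\le(1+\delta/2)n$. Thus $U^2=n(1+O(\sqrt\delta)+o(1))$ there. Letting $\delta\to0$ yields $\mathbb E[U^2\mid M]\sim n$. ∎
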